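# A SHORT PROOF OF THE PATH AND LOOP THEOREM FOR PIECEWISE LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we give a short proof of the main theorem of Eaves and Scarf [5, Theorem 3.3]. The theorem concerns $n$ piecewise linear equations on a finite union of non-overlapping, full-dimensional, compact convex polyhedra in $R^{n+1}$. It asserts that if no solution lies in a face of dimension less than $n$, then the solutions form finitely many disjoint paths and loops, and only the ends of the paths touch the boundary. We prove it at full strength; in particular, the polyhedra need not meet face to face.

The original proof makes three claims about each piece: the matrix of the equations has full rank, the solutions do not run along a face, and they reach two different faces. The first two are argued by pushing a solution to a face of lower dimension. The gluing of the pieces then rests on a fourth claim, stated without proof, about the number of pieces containing a solution. Our proof uses the faces only once, to observe that *a piece contains a half-ball centered at each of its solutions*. The first three claims are replaced by a single test, made at the solution of the piece farthest from the origin. The fourth, together with the assertion about the boundary, follows because two half-balls with the same center overlap unless they are opposite.

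Several ingredients are borrowed. The plan of finding one segment in each piece and then joining the segments is that of [5]. The use of a graph of degree at most two goes back to Hirsch [6], Lemke and Howson [7], and Cohen [2]; see Musin [8] for a recent application. The test at the farthest point adapts the usual proof that an extreme point of a linear program is a basic solution (see Dantzig [3]), and counting half-balls is a familiar device in the study of tilings. What we offer is the reduction of the whole theorem to the half-ball property.

The later treatments of Eaves [4] and of Allgower and Georg [1] use subdivided manifolds, in which it is part of the definition that cells meet face to face and that a facet belongs to at most two cells. Our detailed comparison is therefore with [5]; we know of no shorter complete proof in its generality. The proof occupies Section 3 and uses no result from these sources. Sections 4 and 5 are supplements.

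## 2. Pieces, Chords and Half-Balls

Let $P$ be the union of compact convex polyhedra $P_1,\ldots,P_k$ in $R^{n+1}$, each of dimension $n+1$, whose interiors are pairwise disjoint. These are the *pieces* of $P$. Let $F:P\to R^n$ be continuous, and affine on each piece. For a given $c$ in $R^n$ we write $Z=F^{-1}(c)$, and call the points of $Z$ *solutions*.

A *half-ball* with center $x$ and *axis* $p$, where $\|p\|=1$, is a set

$$\{x+u : \|u\|\le r,\ p\cdot u\ge 0\},\qquad r>0 .$$

A *chord* of a piece is its intersection with a line through one of its interior points. A chord is a segment of positive length. Its endpoints lie on the boundary of the piece, since otherwise it could be prolonged. Its other points are interior, since in a convex set every point strictly between an interior point and another point of the set is interior.

**2.1. [Definition]** Consider a subset of $P$ that meets each piece in a segment or not at all. It is a *path* if it is homeomorphic to a closed interval and has both ends on the boundary of $P$. It is a *loop* if it is homeomorphic to a circle.

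## 3. The Main Theorem

**3.1. [Definition]** The value $c$ is *regular* if no solution lies in a face, of any piece, whose dimension is less than $n$.

We first record the one consequence of regularity that we need, and what it implies about neighboring pieces.

**3.2. [Lemma]** *Let $c$ be regular and let $x$ be a solution.*

1. *Every piece containing $x$ contains a half-ball centered at $x$.*
2. *At most two pieces contain $x$. If two do, then $x$ is interior to $P$ but to neither piece.*

A piece is defined by one linear inequality for each of its $n$-dimensional faces, and two such faces can meet only in a face of lower dimension. Thus all of the inequalities, with at most one exception, are strict at $x$. This gives part 1.

Suppose that half-balls at $x$, with axes $p$ and $p'$, lie in different pieces. If $p'\ne -p$, then

$$p\cdot(p+p')=p'\cdot(p+p')=1+p\cdot p'>0,$$

and $x+t(p+p')$ is interior to both pieces for small $t>0$, which is impossible. Hence $p'=-p$. Three axes cannot be pairwise opposite, and two opposite half-balls cover a neighborhood of $x$. Finally, if $x$ were interior to one of the two pieces, we could have chosen $p'=p$. This gives part 2.

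**3.3. [Theorem]** (Eaves and Scarf) *Let $P$ and $F$ be as in Section 2, and let $c$ be regular. Then $F^{-1}(c)$ is the union of finitely many disjoint paths and loops. Each path meets the boundary of $P$ in its two ends only, and no loop meets the boundary of $P$.*

*The solutions in a piece form a chord.* Let $Q$ be a piece meeting $Z$, and write $F(x)=Ax+a$ on $Q$. Choose a point $v$ of largest norm in the compact set $Z\cap Q$, and a half-ball in $Q$ with center $v$ and axis $p$. The square system

$$Au=0,\qquad p\cdot u=0 \tag{3.4}$$

is satisfied only by $u=0$. For a short nonzero $u$ satisfying it would put both $v+u$ and $v-u$ in $Z\cap Q$, whereas $\|v+u\|^2+\|v-u\|^2>2\|v\|^2$.

It follows that, for each real $t$, exactly one $u$ satisfies $Au=0$ and $p\cdot u=t$. The set $\{x: Ax+a=c\}$ is therefore a line through $v$, and for small $t>0$ it passes through the interior of the half-ball. So $Z\cap Q$ is a chord of $Q$.

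*The chords form paths and loops.* By part 2 of the lemma, chords of different pieces meet only at common endpoints, and no three meet. They are thus the edges of a finite graph whose vertices have degree one or two, and every component of such a graph is a simple arc or a simple cycle. A component that meets a piece contains the chord of that piece, and so meets the piece in exactly that segment.

A point of $Z$ that is not a vertex is interior to its piece, and hence to $P$. A vertex of degree two is interior to $P$ by the lemma. A vertex of degree one belongs to a single piece and lies on its boundary. As the other pieces are closed, $P$ coincides with this piece near the vertex, which is therefore on the boundary of $P$. So $Z$ meets the boundary of $P$ precisely at the ends of the arcs, and Theorem 3.3 is proved.

Faces entered the argument only through part 1 of the lemma. The same proof therefore applies to any finite family of compact convex pieces with nonempty, disjoint interiors, polyhedral or not, provided that part 1 is assumed in place of regularity.

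## 4. Examples of the Role of the Hypotheses

Two examples with $n=1$ explain the form that the proof takes.

**Example I**

Let $P_1=[0,1]\times[0,2]$, $P_2=[1,2]\times[0,1]$ and $F(x)=x_2$. For $c=1/2$ the path crosses the right edge of $P_1$ into $P_2$, while for $c=3/2$ it ends on that same edge. A face may thus lie partly inside $P$ and partly on its boundary. This is why Lemma 3.2 counts the pieces at a point and not the pieces along a face.

For $c=1$ the piece $P_2$ contains no half-ball at the solution $(1,1)$. The conclusion of the theorem then fails, since the segment from $(1,1)$ to $(2,1)$ consists of solutions on the boundary of $P$.

**Example II**

Let the only piece be the unbounded strip $R\times[0,1]$, and let $F$ be identically equal to $c$. The strip contains a half-ball at every solution, yet the set of solutions has dimension two. The half-ball property alone cannot, therefore, determine the rank of $A$. Some global step is needed, and in our proof it is the choice of $v$.

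## 5. The Index of a Boundary Solution

The matrix of (3.4) also gives the index theorem of [5, Theorem 5.6]. The alternation of signs below is the mechanism used there and by Shapley [9]. We keep the hypotheses of Theorem 3.3.

An endpoint $x$ of the chord of a piece $Q$ lies in exactly one $n$-dimensional face of $Q$. Let $p$ be the inward unit normal of that face, let $F(y)=Ay+a$ on $Q$, and put

$$s(Q,x)=\operatorname{sign}\det\begin{bmatrix}A\\ p\end{bmatrix}.$$

**5.1. [Definition]** The *index* of a solution $x$ on the boundary of $P$ is $s(Q,x)$, where $Q$ is the unique piece containing $x$.

This agrees with [5, Definition 5.5], which compares the signs of $\det(b^1,\ldots,b^n,q)$ and $\det(Ab^1,\ldots,Ab^n)$, for a basis $b^1,\ldots,b^n$ parallel to the face and an inward direction $q$. Indeed, $p\cdot q>0$, and block multiplication gives

$$\det\begin{bmatrix}A\\ p\end{bmatrix}\det(b^1,\ldots,b^n,q)=(p\cdot q)\det(Ab^1,\ldots,Ab^n).$$

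**5.2. [Theorem]** (Eaves and Scarf) *Under the hypotheses of Theorem 3.3, each path has index $+1$ at one end and $-1$ at the other. The indices of the boundary solutions therefore sum to zero.*

For a piece $Q$ meeting $Z$, define the vector $w$ by requiring that $\det\begin{bmatrix}A\\ u\end{bmatrix}=w\cdot u$ for all $u$. Then $Aw=0$, because a determinant with a repeated row vanishes, and $w\ne0$, because (3.4) is nonsingular. So $w$ is parallel to the chord. It points into the interior of $Q$ at one endpoint and out of $Q$ at the other, so that $s(Q,\cdot)$ takes the values $+1$ and $-1$ at the two endpoints.

Now let the chords of $Q$ and $Q'$ meet at $x$, and let $A'$ be the matrix of $F$ on $Q'$. The two half-balls at $x$ have axes $p$ and $-p$, and the two affine formulas for $F$ agree on their common disc. Each row of $A'-A$ is consequently a multiple of $p$, and row operations give $s(Q',x)=-s(Q,x)$.

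Along a path, then, the sign changes once on each chord and once at each junction. There is one more chord than there are junctions, so the first and last signs are opposite. This proves Theorem 5.2.
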